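# The Minimax Regret of Online Batch Decision-Making with High-Dimensional Covariates at Every Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent treats $T$ batches of $N$ users, choosing among $K$ treatments whose efficacies are $s$-sparse linear functions of $d$ covariates. Under margin, treatment optimality and compatibility conditions, Wang and Cheng (2020) bound the regret by $O(NKs^2(\log T+\log d)^2)$. With $n=NT$ and $L=\log d$, we show that the minimax regret has order
$$\min\Big\{n,\;N+K\log(dT)+\min\big\{n^{3/5}L^{2/5},\;n^{1/5}(sL)^{4/5},\;s^2L+s\log T\big\}\Big\}$$
for all $N$ and $T$, provided $d$ is large and $d\ge\max\{s^3,K\}$. Our bounds match up to constants when exact ties between optimal treatments have probability zero, and up to a factor $\log^{4/5}(es)$ otherwise. Thus the batch size and the number of treatments have additive costs, and two polynomial regimes precede the logarithmic one. The policy is explicit and is updated $O(\log n)$ times, but it does not run in polynomial time.

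## 1 Introduction

In a clinical trial or a marketing campaign, a whole group is often treated before any of its outcomes are known. Each user may be described by many covariates, of which few matter. Wang and Cheng (2020) modelled this situation as a sparse linear bandit with batches of fixed size. They proved a regret bound for their Teamwork LASSO Bandit and asked for the minimax lower bound.

Their bound multiplies the costs of batch size, treatments, sparsity and horizon. It also exceeds the trivial bound until more than $s^2\log d$ users have been treated, so it is silent about the short horizons common in high dimensions. We determine the regret at all horizons.

**Contributions.** First, we identify four regimes. For $N=1$, $K=2$ and no ties, the minimax regret is as follows.

| Number of users | Minimax regret |
|---|---|
| $n\le L$ | $n$ |
| $L\le n\le s^2L$ | $n^{3/5}L^{2/5}$ |
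| $s^2L\le n\le s^6L$ | $n^{1/5}(sL)^{4/5}$ |
| $n\ge s^6L$ | $s^2L+s\log n$ |

At $n=s^2L$, for example, the regret is only $s^{6/5}L$. Second, batches and treatments add $N+K\log(dT)$ to the regret. In particular, the cost of a dominated treatment does not depend on $s$. Third, we prove that every term is necessary, which answers the lower bound question. No minimum signal strength is assumed.

**Related works.** The model goes back to Goldenshluger and Zeevi (2013) and Bastani and Bayati (2020). For $N=1$ and fixed $K$, the latter obtain $O(s^2\log^2(dT))$, and Wang, Wei and Yao (2018) obtain $O(s^2(s+\log d)\log T)$. Fan et al. (2023) obtain $O(s^2\log d\,(\log^2n+\log d))$ when the agent chooses the batch lengths. Qian, Ing and Liu (2024) combine arm elimination with randomized allocation.

The closest minimax result is due to Liu and Song (2025). They prove $O(s\log s\,\log(dT))$ and $\Omega(s\log(dT))$ under further conditions on the covariates, which give $\ell_\infty$ control of the LASSO. Our lower bound shows that their rate is unattainable under the present assumptions alone. For the model with one shared parameter, Li, Yang and Narisetty (2021) prove $\Omega(\log d+\log T)$, and Lee, Hwang and Oh (2025) prove $O(s^2\log(dT)\log T)$. Ariu, Abe and Proutière (2022) separate $\log d$ from $\log T$ under a minimum signal condition.

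We borrow several tools:

- Maurey's sparsification (Pisier, 1981) and estimation by pairwise tests (Birgé, 2006).
- Inverse gap weighting (Abe and Long, 1999) with doubling phases (Simchi-Levi and Xu, 2022), here with a different power of the gap.
- The two-step allocation rule of Bastani and Bayati, and refitting after thresholding, as in Ariu et al. and Liu and Song.
- Exponential weights for sparse regression (Gerchinovitz, 2013) and the tempered posterior inequality of Zhang (2006).
- Sparse mixtures that hide a linear functional (Collier, Comminges and Tsybakov, 2017), and the van Trees argument of Goldenshluger and Zeevi.

**A toy example for illustration.** The following heuristic explains the exponents. Take two treatments whose parameters are known to $\ell_1$-accuracy $r$. Predictions of accuracy $\Delta$ matter only for a fraction $\Delta$ of users, and cost $\Delta^2$ per user. Such predictions can be written with $(r/\Delta)^2$ coordinates, so choosing one requires $r^2L/\Delta^2$ units of information. The $n\Delta$ relevant users supply $n\Delta^3$ units. Hence $\Delta^5\approx r^2L/n$. The prior radius $r=1$ gives the exponent $3/5$, and the estimated radius $r=s\sqrt{L/n}$ gives $1/5$.

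**Notation.** We assume $d\ge3$ and $1\le s\le d$, and put
$$n=NT,\qquad L=\log d,\qquad \ell=\log(dn),\qquad\delta=(dn)^{-2}.$$
The standard basis vectors are $e_j$. Constants $C,c$ and the symbols $\lesssim,\gtrsim$ depend only on the model constants $x_{\max},b,\sigma,C_0,h,p_*,\phi_0$ below.

## 2 Online Batch Decision Making

**Treatment efficacy model.** In each of $T$ epochs the agent sees the covariates of $N$ users, gives each a treatment from a set $\mathcal W$ of size $K$, and then sees the outcomes. Covariates are i.i.d. from an unknown law $P_X$, with $\|X\|_\infty\le x_{\max}$. Treatment $w$ yields
$$Y=f_w(X)+\epsilon,\qquad f_w(x)=\langle\beta_w,x\rangle,\qquad \|\beta_w\|_0\le s,\quad\|\beta_w\|_1\le b.$$
The noise is centered, $\sigma$-sub-Gaussian, independent across users and independent of the covariates. Its law may depend on the treatment.

**Technical assumptions.** We use the three assumptions of Wang and Cheng.

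**Assumption 1 (Margin).** For $w\ne w'$ and $\kappa>0$, we have $P(0<|f_w(X)-f_{w'}(X)|\le\kappa)\le C_0\kappa$.

**Assumption 2 (Treatment optimality).** There is a partition $\mathcal W=\mathcal W_{\rm opt}\cup\mathcal W_{\rm sub}$ with two properties. Each $w\in\mathcal W_{\rm sub}$ satisfies $f_w<\max_{w'\ne w}f_{w'}-h$ on the support of $P_X$. Each $w\in\mathcal W_{\rm opt}$ satisfies $P_X(U_w)\ge p_*$, where $U_w=\{f_w>\max_{w'\ne w}f_{w'}+h\}$.

**Assumption 3 (Compatibility).** Let $w\in\mathcal W_{\rm opt}$ and $S=\operatorname{supp}\beta_w$. If $\|v_{S^c}\|_1\le3\|v_S\|_1$, then $\phi_0^2\|v_S\|_1^2\le|S|\,E[\langle v,X\rangle^2\mid X\in U_w]$.

The sets $U_w$ are disjoint, so $k:=|\mathcal W_{\rm opt}|\le1/p_*$, while $K$ is unrestricted. After rescaling and weakening constants, we may assume $x_{\max}=b=1$, $\sigma\ge1$ and $h,\phi_0\le1$.

An instance is *tie-free* if $P(f_w(X)=f_{w'}(X))=0$ for distinct $w,w'\in\mathcal W_{\rm opt}$. We treat two classes together by setting
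$$\Lambda=\lceil L\rceil\ \text{ for the tie-free class},\qquad \Lambda=\lceil L\log(es)\rceil\ \text{ for the full class}.$$

**Oracle policy and performance metric.** Let $\operatorname{gap}_w=\max_{w'}f_{w'}-f_w$. Then $\operatorname{Regret}_\pi(T)$ is the expected sum, over all $n$ users, of the gaps of the allocated treatments.

The maximum is always attained in $\mathcal W_{\rm opt}$, so $P(0<\operatorname{gap}_w\le\kappa)\le kC_0\kappa$. Summing over dyadic ranges of the gap gives, for every $y>0$,
$$E_X\big[\operatorname{gap}_w\cdot\min\{1,(y/\operatorname{gap}_w)^{9/4}\}\big]\lesssim y^2.\tag{1}$$
Here $E_X$ integrates over a fresh covariate.

**Coverage condition.** An *allocation rule* maps a covariate to a distribution over treatments.

**Definition 1.** A rule *covers* $w\in\mathcal W_{\rm opt}$ if it gives $w$ probability at least $p_*$ on $U_w$, outside a set of $P_X$-mass at most $p_*\phi_0^2/(8s)$.

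Apply a fixed rule to $\nu$ users, and let $\mathbf X,\mathbf y$ be the design and outcomes of those given $w$. Put $\kappa_0=p_*^2\phi_0^2/8$. Call a set $I$ of at most $s$ coordinates *stable* if
$$\|\mathbf Xv\|_2^2\ge\frac{\kappa_0\nu}{4s}\|v\|_1^2\quad\text{whenever }\|v\|_0\le2s\text{ and }\|v_I\|_1\ge\tfrac12\|v\|_1.$$
The empty set is stable. Let $\Theta$ be the set of vectors supported in a stable set. A vector supported on $I\cup I'$ has at least half its $\ell_1$-norm on one of the two sets. Therefore
$$\|\theta-\theta'\|_1^2\le\frac{4s}{\kappa_0\nu}\|\mathbf X(\theta-\theta')\|_2^2\qquad(\theta,\theta'\in\Theta).\tag{2}$$
Let $\operatorname{Proj}(z)$ minimize $\|\mathbf X\theta-z\|_2$ over $\theta\in\Theta$. The *pilot estimate* is $\tilde\beta_w=\operatorname{Proj}(\mathbf y)$.

**Theorem 1 (Deviation inequality for the pilot).** There is a constant $C_P$ with the following property. If the rule covers $w$ and $\nu\ge C_Ps(sL+\ell)$, then with probability at least $1-\delta$ the support of $\beta_w$ is stable and
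$$\|\tilde\beta_w-\beta_w\|_1^2\le C_P\,s(sL+\ell)/\nu.$$

**Tournament estimate.** Our second estimate is useful before the pilot is accurate. Fix a region $Q$ of covariates. Among $\nu$ users, each one in $Q$ is independently *probed* with $w$ with probability $q$. Only probes are used.

The inputs are a center $\bar\theta$, a radius $r$, an accuracy $u$ and a number $\tau\ge1$. Let $\operatorname{clip}$ denote truncation to $[-1,1]$. If $u\ge r$, output $\operatorname{clip}\langle\bar\theta,\cdot\rangle$. Otherwise put $G=\lceil128\tau r^2/u^2\rceil$ and
$$\mathcal F=\Big\{\operatorname{clip}\Big\langle\bar\theta+\frac rG\sum_{i=1}^Gz_i,\;\cdot\Big\rangle:\ z_i\in\{0,\pm e_1,\dots,\pm e_d\}\Big\}.$$
Two candidates are compared only where they disagree:
$$Z(g,g')=\sum_{\rm probes}(g-g')(X)\Big(Y-\frac{g(X)+g'(X)}2\Big)\mathbf 1\{|g-g'|(X)>u/2\}.$$
Output $\hat f\in\arg\max_{g\in\mathcal F}\min_{g'\in\mathcal F}Z(g,g')$.

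**Theorem 2 (Deviation inequality for the tournament).** Suppose the inputs are fixed and $\|\beta_w-\bar\theta\|_1\le r$. With probability at least $1-\delta$,
$$E_X\big[(\hat f-f_w)^2\,\mathbf 1\{|\hat f-f_w|>u\}\,\mathbf 1_Q\big]\lesssim\frac{\tau r^2\ell}{u^2q\nu}+u^2e^{-\tau}P_X(Q).$$

Both theorems are proved in Appendix A.

## 3 Tournament Bandit Algorithm

The algorithm knows $n$, $s$ and the model constants. It works in phases. A phase of *nominal length* $\nu$ lasts $\lceil\nu/N\rceil$ epochs, and only its first $\nu$ users are used for estimation. It therefore contains at most $\nu+N$ users. Define
$$\Psi(y)=\min\{n^{3/5}y^{2/5},\ n^{1/5}(sy)^{4/5},\ s^2L+s\log T\}.$$
The agent first screens the treatments. It then runs the *gap-weighted mode* if $n\le s^6L$ and one of the first two terms attains $\Psi(\Lambda)$. Otherwise it runs the *greedy mode*. The tuning constants $A_0,A_1,A_2$ are fixed in Appendix B.

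### 3.1 Screening

In one phase, give each treatment to $\lceil C\ell\rceil$ users and record the covariates of another $\lceil C\ell\rceil$ users. Compute tournament estimates $\hat f_w$ on the whole covariate space, with $\bar\theta=0$, $r=q=\tau=1$ and a small constant $u$. Choose the nonempty set $\mathcal K\subseteq\mathcal W$ of size at most $1/p_*$ that maximizes
$$\widehat E\max_{w\in\mathcal K}\hat f_w-\tfrac12p_*h|\mathcal K|,$$
where $\widehat E$ averages over the additional covariates.

Only treatments in $\mathcal K$ are used afterwards. If there is just one, it is given to everyone.

### 3.2 Allocation in gap-weighted mode

For $m\ge0$, put
$$\nu_m=2^m\Lambda,\qquad r_m^2=\min\{1,A_1s^22^{-m}\},\qquad\Delta_m=(r_m^22^{-m})^{1/5}.$$
Phase $m$ has nominal length $2\nu_m$. It uses forecasts $F^m=(F^m_w)_{w\in\mathcal K}$ with values in $[-1,1]$, starting from $F^0=0$.

The *lead* of $w$ in a vector $z\in\mathbb R^{\mathcal K}$ is $D_w(z)=z_w-\max_{w'\ne w}z_{w'}$. The *level* $v_w(x)$ is the smallest of $\Delta_m,2\Delta_m,4\Delta_m,\dots$ that is at least $|D_w(F^m(x))|$. A user $x$ is probed with $w$ with probability
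$$\frac1{|\mathcal K|}\Big(\frac{\Delta_m}{v_w(x)}\Big)^{9/4}.$$
With the remaining probability the user gets the *leader*, a maximizer of $F^m_w(x)$.

At the end of the phase, each forecast is updated in two steps.

1. If $r_m=1$, take $\bar\theta_w=0$. Otherwise take $\bar\theta_w$ to be the pilot from the first $\nu_m$ users.
2. On each cell $Q=\{v_w=v\}$, let $F_w^{m+1}$ be the tournament estimate from the next $\nu_m$ users. Use center $\bar\theta_w$, radius $r_m$, accuracy $u=v/64$, and $\tau=A_0\Lambda/L+3\log(v/\Delta_m)$.

### 3.3 Allocation in greedy mode

Here phase $m$ has nominal length $\nu_m=2^m\nu_0$, where $\nu_0=\lceil A_2s(sL+\ell)\rceil$. Phase 0 allocates uniformly over $\mathcal K$.

Phase $m$ produces a pilot $\tilde\beta_{w,m}$ and a refined estimate $\hat\beta_{w,m}$. In phase $m+1$, the candidates for a user are the treatments whose pilot prediction is within $h/2$ of the largest. The user receives the candidate with the largest refined prediction.

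To define the refined estimate, fix $w$ and drop it from the notation. Let $i_*$ be the least integer with $(1-1/\nu_0)^{i_*}\le1/(n\nu_0)$. Let $\Gamma$ consist of the $s$-sparse vectors whose nonzero entries lie in $\{\pm(1-1/\nu_0)^i:0\le i\le i_*\}$. Put
$$\omega_m=\tfrac h4\,2^{-m/2},\qquad J_0=\emptyset,\qquad J_{m+1}=\{j:|(\tilde\beta_m)_j|>\omega_m\}.$$
With the data $(\mathbf X_m,\mathbf y_m)$ of phase $m$, let $P_m$ project onto the span of the columns in $J_m$. Put $\lambda=1/(4\sigma^2)$. Starting from the uniform distribution $\pi_{-1}$ on $\Gamma$, define
$$\pi_m(\vartheta)\propto\pi_{m-1}(\vartheta)\exp\{-\lambda\|(I-P_m)(\mathbf y_m-\mathbf X_m\vartheta)\|_2^2\}.$$
With $\bar\vartheta_m$ the mean of $\pi_m$, set
$$\hat\beta_m=\operatorname{Proj}\big(P_m\mathbf y_m+(I-P_m)\mathbf X_m\bar\vartheta_m\big).$$
Large coordinates are thus refitted in every phase, while the cost of locating the small ones is paid once.

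## 4 Guarantees for the Three Stages

The following lemmas are proved in Appendix B. The last two are conditional on $\mathcal K=\mathcal W_{\rm opt}$.

**Lemma 1 (Screening).** If $K<n$ and screening is completed, then $\mathcal K=\mathcal W_{\rm opt}$ with probability at least $1-(K+1)\delta$.

**Lemma 2 (Gap-weighted mode).** If $n\le s^6L$, the expected regret of this mode is at most
$$C\big(N+\min\{n^{3/5}\Lambda^{2/5},\ n^{1/5}(s\Lambda)^{4/5}\}\big).$$

**Lemma 3 (Greedy mode).** For every $n$, the expected regret of this mode is at most $C(N+s^2L+s\ell)$.

The exponent $9/4$ meets two requirements. It exceeds $2$, so probing costs only $\Delta_m^2$ per user. It is below $5/2$, so large forecast errors become rare enough for coverage after order $s^2\Lambda$ users. The pilot then becomes accurate without $s^2L$ forced allocations.

## 5 Regret Analysis

**Theorem 3 (Upper bound).** Under Assumptions 1–3, for all $N,T,K,s,d$, the Tournament Bandit satisfies
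$$\operatorname{Regret}_\pi(T)\le C\min\{n,\ N+K\log(dKT)+\Psi(\Lambda)\}.$$

**Theorem 4 (Lower bound).** Take $x_{\max}=b=\sigma=1$, $C_0=6$, $h=1/8$, $p_*=1/4$ and $\phi_0=1/11$. There are absolute constants $c,d_0>0$ such that the following holds whenever $K\ge2$ and $d\ge\max\{d_0,s^3,K\}$. For all $N,T$ and every policy, some tie-free instance satisfying Assumptions 1–3 has
$$\operatorname{Regret}_\pi(T)\ge c\min\{n,\ N+K\log(dT)+\Psi(L)\}.$$

Theorem 4 also applies to any weaker choice of model constants. On the tie-free class the two bounds match. On the full class they differ by at most a factor of order $\log^{4/5}(es)$, and they match when $n\ge s^6L$.

*Proof of Theorem 3.* A user costs at most 2, so we may assume $K<n$. We use the inequality $a\log N\le N+a\log a$, valid for $a\ge1$.

**1. Screening.** This phase costs $O(N+K\ell)=O(N+K\log(dKT))$. By Lemma 1, its failure contributes $O(1)$.

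**2. Short horizons.** Lemma 3 gives $O(N+s^2L+s\log T)$. If $n\le s^6L$, Lemma 2 is also available, and the agent selects the mode with the smaller bound.

**3. Long horizons.** If $y=n/(s^6L)>1$, then
$$n^{3/5}L^{2/5}\ge n^{1/5}(sL)^{4/5}=s^2L\,y^{1/5}\gtrsim s^2L+s\log n.$$
So the bound of Lemma 3 is again $O(N+\Psi(\Lambda))$. ∎

Theorem 4 is proved in Appendix C. A single family of instances yields $N$, both polynomial regimes and $s^2L$. Separate arguments yield $s\log T$ and $K\log(dT)$.

## 6 Discussion and Conclusions

The optimal rate needs only $O(\log n)$ policy updates. The upper bound uses the batch structure only through the fact that a phase overruns its nominal length by at most $N$ users. It therefore also holds for unequal batches and delayed feedback, provided each outcome arrives within $N$ further users and $T$ is read as $n/N$. This addresses the second question of Wang and Cheng for bounded delays.

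Several limitations remain. Unlike the Teamwork LASSO Bandit, our policy knows the horizon and searches over exponentially large sets. We have not optimized the dependence on the model constants, including $p_*$, which bounds the number of optimal treatments. We do not know whether ties really cost a power of $\log s$. Finally, the lower bound $K\log d$ for $n<d^2$ uses treatment-dependent noise. All other lower bounds use standard Gaussian noise.

# Supplement

## A Proofs of the Deviation Inequalities

### A.1 Proof of Theorem 1

Let $S=\operatorname{supp}\beta_w$, and let $\mathcal V$ be the set of $2s$-sparse vectors with $\|v\|_1=1$ and $\|v_S\|_1\ge1/2$. For $v\in\mathcal V$, the variable $\xi_v=\langle v,X\rangle^2\mathbf 1\{w\text{ is allocated}\}$ lies in $[0,1]$. Compatibility and coverage give
$$E\xi_v\ge p_*\Big(\frac{p_*\phi_0^2}{4s}-\frac{p_*\phi_0^2}{8s}\Big)=\frac{\kappa_0}s.$$
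By the Chernoff bound, its average over $\nu$ users is below $\kappa_0/(2s)$ with probability at most $e^{-\kappa_0\nu/(8s)}$.

The set $\mathcal V$ contains an $\ell_1$-net of radius $\kappa_0/(8s)$ and size at most $e^{CsL}$. Also $|\xi_v-\xi_{v'}|\le2\|v-v'\|_1$. For large $C_P$, a union bound shows that all the averages are at least $\kappa_0/(4s)$ with probability at least $1-\delta/2$. On this event $S$ is stable.

Given the design, the noise is a $\sigma$-sub-Gaussian vector. Take a $1/2$-net of the unit sphere in the span of each set of at most $2s$ columns. A union bound shows that, with probability at least $1-\delta/2$, the projection of the noise on every such span has squared norm $O(sL+\ell)$.

When $\beta_w\in\Theta$, the definition of the pilot gives
$$\|\mathbf X(\tilde\beta_w-\beta_w)\|_2^2\le2\langle\epsilon,\mathbf X(\tilde\beta_w-\beta_w)\rangle.$$
On the two events, the left side is therefore $O(sL+\ell)$. Now apply (2). ∎

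### A.2 Proof of Theorem 2

If $u\ge r$, the left side vanishes. Assume $u<r$.

**Approximation.** Draw $z_1,\dots,z_G$ independently from a law on $\{0,\pm e_j\}$ with mean $(\beta_w-\bar\theta)/r$, and let $g$ be the resulting candidate. For each $x$, Hoeffding's inequality gives $P(|g(x)-f_w(x)|>yu/8)\le2e^{-\tau y^2}$. Integrating this tail and averaging over $x$ shows that some fixed $g^*\in\mathcal F$ satisfies
$$a_*:=E_X[\alpha^2\mathbf 1\{|\alpha|>u/8\}\mathbf 1_Q]\le u^2e^{-\tau}P_X(Q),\qquad\text{where }\alpha=f_w-g^*.$$

**Comparison.** Fix $g\in\mathcal F$. Put $\eta=(g^*-g)\mathbf 1\{|g^*-g|>u/2\}$ and $\rho(g)=E_X[\eta^2\mathbf 1_Q]$. A probe contributes $\eta(\epsilon+\alpha)+\eta^2/2$ to $Z(g^*,g)$. We have
$$|\alpha\eta|\le\eta^2/4+\alpha^2\mathbf 1\{|\alpha|>u/8\}.$$
Take $\lambda=1/(4\sigma^2)$. Given $X$, the moment generating function of the contribution at $-\lambda$ is at most
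$$\exp\big(-\lambda\eta^2/8+\lambda\alpha^2\mathbf 1\{|\alpha|>u/8\}\big).$$
For $y,y'\in[0,1]$ we have $e^{y'-y}\le1+2y'-y/2$. Averaging over covariates and probing coins gives
$$Ee^{-\lambda Z(g^*,g)}\le\exp\{\lambda q\nu(2a_*-\rho(g)/16)\}.$$
Hence, with probability at least $1-\delta$, every $g\in\mathcal F$ satisfies
$$Z(g^*,g)\ge q\nu\rho(g)/16-H,\qquad H=2q\nu a_*+\lambda^{-1}\log(|\mathcal F|/\delta).$$

On this event, the definition of $\hat f$ gives $Z(\hat f,g^*)\ge\min_gZ(g^*,g)\ge-H$. Since $Z$ is antisymmetric, $\rho(\hat f)\le32H/(q\nu)$.

One of $|\hat f-g^*|$ and $|\alpha|$ is at least $|\hat f-f_w|/2$. So the quantity in the theorem is at most $4\rho(\hat f)+4a_*$. Finally, $\log(|\mathcal F|/\delta)\lesssim G\ell\lesssim\tau r^2\ell/u^2$. ∎

## B Proofs of the Key Lemmas

### B.1 Proof of Lemma 1

Let $V(\mathcal K)=E_X\max_{w\in\mathcal K}f_w$. Because the sets $U_w$ are disjoint,
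$$V(\mathcal K)\le V(\mathcal W_{\rm opt})-p_*h\,|\mathcal W_{\rm opt}\setminus\mathcal K|.$$
Thus $\mathcal W_{\rm opt}$ maximizes $V(\mathcal K)-p_*h|\mathcal K|/2$, and every other set is worse by at least $p_*h/2$.

Choose $u$ small and then the sample size constant large. By Theorem 2, with probability at least $1-K\delta$, every $w$ satisfies $\|\hat f_w-f_w\|_{L^2(P_X)}\le p_*^2h/16$. Replacing $f$ by $\hat f$ then changes $V(\mathcal K)$ by at most $p_*h/16$ whenever $|\mathcal K|\le1/p_*$.

There are at most $(K+1)^{1/p_*}$ such sets. By Hoeffding's inequality, replacing $E_X$ by $\widehat E$ adds at most $p_*h/16$ for all of them, with probability at least $1-\delta$. These errors cannot change the maximizer. ∎

### B.2 Proof of Lemma 2

We may assume $k\ge2$ and $\Lambda\le n$. Since $n\le s^6L$, we have $\ell\le8L$. Every phase that starts has $\nu_m\le2n$, so $2^m\le2s^6$. The definitions give
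$$\Delta_m^{5/2}\le2\Delta_{m+1}^{5/2},\qquad\Delta_m^{5/2}\le2^{-m/2},\qquad\log(1/\Delta_m)\le3\log(es).\tag{3}$$
Write $f=(f_w)_{w\in\mathcal K}$ and $\gamma_w=|D_w(f)|$. We measure forecast error by
$$\mathcal E_m=\max_w|F_w^m-f_w|\,\mathbf 1\{|F_w^m-f_w|>\gamma_w/8+\Delta_m\},\qquad W_m=E_X\mathcal E_m^{3/2}.$$
At each point, $\mathcal E_m$ is either zero or larger than $\Delta_m$. We will prove that, with high probability,
$$W_m\le C_1\Delta_m^{5/2}\quad\text{for all }m.\tag{4}$$
The phase index is omitted when it equals $m$.

**Step 1: Leads are stable.** We claim that, at every $x$,
$$|D_w(F)-D_w(f)|\le\gamma_w/4+2\Delta+2\mathcal E.\tag{5}$$
Let $\gamma_*=\min_{w'}\gamma_{w'}$, the difference between the two largest entries of $f$. Let $w_0$ maximize $f_{w'}$ over $w'\ne w$. Then $\gamma_{w_0}=\gamma_*$, and $\gamma_{w'}\le\gamma_*+f_{w_0}-f_{w'}$ for all $w'\ne w$.

Every $w'$ satisfies $|F_{w'}-f_{w'}|\le\gamma_{w'}/8+\Delta+\mathcal E$. It follows that
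$$\Big|\max_{w'\ne w}F_{w'}-f_{w_0}\Big|\le\gamma_*/8+\Delta+\mathcal E.$$
Adding the error of $F_w$ proves (5). By the definition of the level, (5) implies
$$v_w\le\tfrac52\gamma_w+4\Delta+4\mathcal E,\qquad\gamma_w\le4v_w+3\mathcal E.\tag{6}$$

**Step 2: Errors contract.** Let $b_w=|F_w^{m+1}-f_w|$ and $B_w=b_w\mathbf 1\{b_w>v_w/64\}$. Suppose $\gamma_w/8+\Delta_{m+1}<b_w\le v_w/64$. Then (6) and $\Delta\le2\Delta_{m+1}$ give $b_w\le b_w/2+\mathcal E/16$. Therefore
$$\mathcal E_{m+1}\le\max\{\mathcal E/8,\ \max_wB_w\}.\tag{7}$$

Assume for now that $\|\bar\theta_w-\beta_w\|_1\le r_m$ for all $w$. Condition on the past and on the first half of the phase, and apply Theorem 2 to each cell, with $q=k^{-1}(\Delta/v)^{9/4}$. On the cell, $B_w^{3/2}\le8v^{-1/2}B_w^2$. Using $r_m^2\Lambda/\nu_m=\Delta^5$, we obtain
$$E_X[B_w^{3/2};v_w=v]\lesssim\Delta^{5/2}\Big(\frac\Delta v\Big)^{1/4}\Big(A_0+\log\frac v\Delta\Big)+e^{-A_0\Lambda/L}\Delta^{3/2}\Big(\frac\Delta v\Big)^{3/2}P_X(v_w=v).$$
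Summing over the dyadic levels gives
$$E_XB_w^{3/2}\lesssim A_0\Delta^{5/2}+e^{-A_0\Lambda/L}\Delta^{3/2}E_X(\Delta/v_w)^{3/2}.\tag{8}$$

For the full class, (3) bounds the last term by $\Delta^{5/2}$ once $A_0\ge3$.

For the tie-free class, $P(\gamma_w\le\kappa)\le kC_0\kappa$. Where $\mathcal E=0$, (6) gives $v_w\ge\max\{\Delta,\gamma_w/4\}$. Elsewhere $\Delta\le\mathcal E$. Hence
$$\Delta^{3/2}E_X(\Delta/v_w)^{3/2}\le W_m+\Delta^{3/2}E_X\min\{1,(4\Delta/\gamma_w)^{3/2}\}\lesssim W_m+\Delta^{5/2}.$$

In both cases, (7) and (8) yield
$$W_{m+1}\le(8^{-3/2}+Ce^{-A_0})W_m+CA_0\Delta_m^{5/2}.$$
Fix $A_0\ge3$ so that the coefficient of $W_m$ is at most $1/4$, and put $C_1=4CA_0$. By (3), the bound in (4) passes from $m$ to $m+1$. Neither $A_0$ nor $C_1$ depends on $A_1$.

**Step 3: The centers are valid.** This is immediate when $r_m=1$. Otherwise $2^m>A_1s^2$, and $\Delta\le A_1^{-1/5}\le h/8$ for large $A_1$.

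By (5), treatment $w$ is then the leader on $U_w\cap\{\mathcal E\le h/8\}$. The leader is allocated with probability at least $1/k\ge p_*$. If (4) holds in phase $m$, then
$$P_X(\mathcal E>h/8)\le(8/h)^{3/2}C_12^{-m/2}\le\frac{(8/h)^{3/2}C_1}{s\sqrt{A_1}}.$$
So the rule covers $w$ when $A_1$ is large. Taking also $A_1\ge9C_P$, Theorem 1 applies and gives
$$\|\bar\theta_w-\beta_w\|_1^2\le9C_Ps^2L/\nu_m\le r_m^2.$$

Since $\Delta_0=1$, we have $W_0=0$, and (4) follows by induction. There are $O(\ell)$ phases and $O(\ell)$ cells per phase. The total failure probability is $O(\ell^2\delta)$, which contributes $O(1)$ to the regret.

**Step 4: Regret.** Consider a treatment with $\operatorname{gap}_w>6\mathcal E$, so that $\operatorname{gap}_w=\gamma_w$. If it is not the leader, (6) gives $v_w\ge\gamma_w/8$. If it is the leader, (5) gives $\gamma_w\le8\Delta$. In either case its allocation probability is at most $\min\{1,(8\Delta/\operatorname{gap}_w)^{9/4}\}$.

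The other treatments together cost at most $6\mathcal E$. By (1) and (4), the regret per user is at most
$$C\Delta^2+6E_X\mathcal E\le C\Delta^2+6\Delta^{-1/2}W_m\lesssim\Delta_m^2.$$
The total is $O(\sum_m(N+\nu_m)\Delta_m^2)$. By (3), $\sum_m\Delta_m^2\lesssim1$. Moreover,
$$\nu_m\Delta_m^2\lesssim\min\{\nu_m^{3/5}\Lambda^{2/5},\ \nu_m^{1/5}(s\Lambda)^{4/5}\}.$$
Summing each geometric sequence over $\nu_m\le2n$ finishes the proof. ∎

### B.3 Proof of Lemma 3

Let phases $0,\dots,M-1$ be those completed. The number $M$ is deterministic, $M\lesssim\ell$, and $\nu_m\le n$ in these phases.

**Step 1: Pilots.** Take $A_2\ge\max\{2,16C_P/h^2\}$. Let $\mathcal G_m$ be the event that, for all $w$ and $m'\le m$, the support of $\beta_w$ is stable in phase $m'$ and $\|\tilde\beta_{w,m'}-\beta_w\|_1\le\omega_{m'}$. Let $\mathcal G_{-1}$ be the sure event.

Phase 0 covers every $w$. On $\mathcal G_m$, the best treatment is always a candidate in phase $m+1$, and on $U_w$ the only candidate is $w$. So that phase also covers every $w$. Theorem 1 and induction give $P(\mathcal G_m^c)\le kM\delta$.

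On $\mathcal G_{m-1}$, for each treatment,
$$J_m\subseteq\operatorname{supp}\beta,\qquad|\beta_j|\le2^{-m/2}\quad(j\notin J_m).\tag{9}$$

**Step 2: The small coordinates have bounded total cost.** Fix a treatment, and let $\epsilon_m$ be its noise vector in phase $m$. Define
$$H_m=(I-P_m)\mathbf X_m,\quad\rho_m(\vartheta)=\|H_m(\vartheta-\beta)\|_2^2,\quad l_m(\vartheta)=\rho_m(\vartheta)-2\langle\epsilon_m,H_m(\vartheta-\beta)\rangle.$$
Then $\pi_m=\pi_{m-1}e^{-\lambda l_m}/Z_m$, where $Z_m$ normalizes. Given the past and the current design, sub-Gaussianity gives $Ee^{-\lambda l_m(\vartheta)+\lambda\rho_m(\vartheta)/2}\le1$ for each $\vartheta$. By Jensen's inequality,
$$\frac\lambda2\rho_m(\bar\vartheta_m)\le\log\sum_\vartheta\pi_m(\vartheta)e^{\lambda\rho_m(\vartheta)/2}=\log\sum_\vartheta\pi_{m-1}(\vartheta)e^{-\lambda l_m(\vartheta)+\lambda\rho_m(\vartheta)/2}-\log Z_m.$$
The first logarithm in the last expression has expectation at most zero. For every fixed $\vartheta^*\in\Gamma$, we also have $\prod_mZ_m\ge|\Gamma|^{-1}\exp(-\lambda\sum_ml_m(\vartheta^*))$. Therefore
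$$\sum_mE\rho_m(\bar\vartheta_m)\le\frac2\lambda\log|\Gamma|+2\sum_mE\rho_m(\vartheta^*).$$

Obtain $\vartheta^*$ by rounding $\beta$ toward zero, so that $|\vartheta_j^*-\beta_j|\le(|\beta_j|+1/n)/\nu_0$. The matrix $H_m$ annihilates the coordinates in $J_m$. On $\mathcal G_{m-1}$, (9) thus gives
$$\rho_m(\vartheta^*)\le\nu_m\big(2s2^{-m/2}/\nu_0\big)^2\le4.$$
Off this event, $\rho_m(\vartheta^*)\le\nu_m\le n$. Hence $E\rho_m(\vartheta^*)\lesssim1$.

Since $\nu_0\ge\ell$, we have $\log|\Gamma|\lesssim s(L+\log\nu_0)$. Also $s^2\log\nu_0\le\nu_0+2s^2\log s$. Consequently
$$s\sum_m\big(1+E\rho_m(\bar\vartheta_m)\big)\lesssim sM+s\log|\Gamma|\lesssim\nu_0.\tag{10}$$

**Step 3: The large coordinates add sub-Gaussian error.** Consider the event that $\mathcal G_{m-1}$ holds and $\operatorname{supp}\beta$ is stable in phase $m$. It contains $\mathcal G_m$ and does not depend on $\epsilon_m$. On this event, let $\zeta$ be the unique vector supported in $J_m$ with $\mathbf X_m\zeta=P_m\epsilon_m$.

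Given the past and the design, $\langle\zeta,x\rangle$ is sub-Gaussian for each fixed $x$. By (2), its variance proxy is at most
$$\sigma^2\sup_{\operatorname{supp}v\subseteq J_m}\frac{\langle v,x\rangle^2}{\|\mathbf X_mv\|_2^2}\le V_m:=\frac{4\sigma^2s}{\kappa_0\nu_m}.$$

By (9), $\beta+\zeta\in\Theta$. The argument of $\operatorname{Proj}$ in the definition of $\hat\beta_m$ equals $\mathbf X_m(\beta+\zeta)+H_m(\bar\vartheta_m-\beta)$. The triangle inequality and (2) give
$$\|\hat\beta_m-\beta-\zeta\|_1^2\lesssim\frac s{\nu_m}\rho_m(\bar\vartheta_m).\tag{11}$$

**Step 4: Regret.** On $\mathcal G_m$, treatment $w$ is chosen in phase $m+1$ only if some $w'$ has prediction error at least $\operatorname{gap}_w(x)/2$. This requires
$$\operatorname{gap}_w(x)\le4\|\hat\beta_{w',m}-\beta_{w'}-\zeta_{w'}\|_1\quad\text{or}\quad\operatorname{gap}_w(x)\le4|\langle\zeta_{w'},x\rangle|.$$
The first possibility is controlled by (1) and (11). At a fixed $x$, the second has probability at most $2\exp\{-\operatorname{gap}_w(x)^2/(32V_m)\}$, so by (1) it costs $O(V_m)$.

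The expected regret per user in phase $m+1$ is therefore at most
$$\frac{Cs}{\nu_m}\sum_{w'}\big(1+E\rho_{w',m}(\bar\vartheta_{w',m})\big)+2P(\mathcal G_m^c).$$
That phase has at most $2\nu_m+N$ users. By (10), these phases together cost $O(\nu_0(1+N/\nu_0))$. Phase 0 costs at most $2(\nu_0+N)$. ∎

## C Proof of Theorem 4

Fix a policy, and let $R$ be its worst-case regret over the tie-free class. Symbols introduced in this appendix are local to it.

### C.1 A template

Write $X=(x_1,x_2,z)$, where $x_2$ is uniform on $\{1/2,1\}$ and independent of the rest. With probability $1-\mu\ge1/2$ the user is *ordinary*: $x_1$ and the entries of $z$ are independent fair signs. Otherwise the user is *borderline*, with $|x_1|\le1/2$ and a law specified below. The noise is standard Gaussian, and
$$f_1=\langle\theta,z\rangle,\qquad f_2=x_1/2,\qquad f_w=-x_2\quad(w\ge3),$$
where $\|\theta\|_0\le s$ and $\|\theta\|_1\le1/4$.

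Ordinary users lie in $U_1$ or $U_2$ according to the sign of $x_1$. The other treatments are dominated by at least $1/4$. So Assumption 2 holds.

For ordinary users with $x_1$ fixed, the second-moment matrix of $(x_1,x_2)$ has determinant $1/16$ and trace $13/8$. Its smallest eigenvalue is thus at least $1/26$. Hence $E[XX^\top\mid X\in U_w]\succeq I/104$ for $w=1,2$, which gives Assumption 3.

Every nonzero difference of efficacies is at least $1/4$, except $f_1-f_2$ at borderline users. So Assumption 1 holds, and the instance is tie-free, if
$$P(\text{borderline},\ |f_1-f_2|\le\kappa)\le2\kappa\quad\text{for all }\kappa>0.\tag{12}$$

The covariate law will not depend on $\theta$. We may reveal the outcome of treatment 1 for all past users, since this only helps the agent. The data are then i.i.d. given $\theta$.

### C.2 The batch size and the four regimes

**Lemma 4.** For each integer $\nu\ge1$, there is a prior on tie-free instances under which every allocation based on at most $\nu$ past users has expected regret at least
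$$c\min\{1,\ (L/\nu)^{2/5},\ (sL/\nu)^{4/5},\ s^2L/\nu\}.$$

*Proof.* **Construction.** Put $\varepsilon=1/40$ and
$$a=\varepsilon\min\{1,\sqrt{L/\nu}\},\qquad s'=\min\{s,1/(4a)\},\qquad k=\lfloor\min\{s',(a^2s')^{-1/5}\}\rfloor.$$
Then $k\ge1$. Let $G$ be the largest odd integer not exceeding $s'/k$, and put $\Delta=ka\sqrt G$. These choices give
$$Gk\le s,\quad\Delta\le Gka\le\tfrac14,\quad\Delta k^2\le1,\quad\Delta^2\gtrsim\min\{(as')^2,(a^2s')^{4/5}\}.\tag{13}$$
The last minimum is at least a constant times the minimum in the lemma.

Let $B=\lfloor d^{1/12}\rfloor$ and $B'=\lceil d^{1/2}\rceil$. Use $G$ groups of coordinates of $z$. Each group has $B$ blocks, and each block has $k$ rows of $B'$ coordinates. This takes at most $sBB'\le d-2$ coordinates.

Independently in each group $g$, choose a uniform block $b_g$ and one uniform coordinate in each of its rows. Set $\theta$ equal to $a$ on the chosen coordinates and to zero elsewhere.

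Take $\mu=\Delta$. For a borderline user, let $x_1=0$, and let all coordinates of block $(g,b)$ equal one fair sign $\xi_{g,b}$, independently across blocks. Unused coordinates are zero. For such a user,
$$V:=f_1-f_2=ka\sum_g\xi_{g,b_g}.$$
The sum takes odd values, each with probability at most $G^{-1/2}$. Hence $P(|V|\le\kappa)\le2\kappa/\Delta$, which proves (12).

**The blocks stay hidden.** Fix $g$. Revealing the other groups cannot decrease the mutual information between $b_g$ and the data. Reveal them and subtract their contributions from the outcomes.

Let $\mathbb P_b$ be the resulting law given $b_g=b$, and let $\mathbb P_0$ be the law with pure noise outcomes. Then
$$I(b_g;\text{data})\le\max_b\log E_0\Big(\frac{d\mathbb P_b}{d\mathbb P_0}\Big)^2=\log E_{\theta_g,\theta_g'}\Big(E_Xe^{\langle\theta_g,z\rangle\langle\theta_g',z\rangle}\Big)^\nu,$$
where $\theta_g,\theta'_g$ are independent draws within the same block. Their supports share $J\sim\operatorname{Bin}(k,1/B')$ coordinates.

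The product in the exponent lies in $[-1,1]$. For borderline users it equals $k^2a^2$. For ordinary users it has mean $a^2J$ and second moment at most $3k^2a^4$. Using $e^y\le1+y+y^2$ on $[-1,1]$, we bound the inner expectation by
$$1+2\Delta k^2a^2+3k^2a^4+a^2J.$$
Since $\nu a^2\le\varepsilon^2L$ and $k\le d^{1/3}$, (13) gives
$$I(b_g;\text{data})\le2\nu\Delta k^2a^2+3\nu k^2a^4+\frac k{B'}e^{\nu a^2}\le3\varepsilon^2L+1.$$
For $d\ge d_0$, Fano's inequality now gives
$$E\max_bP(b_g=b\mid\text{data})\le\frac{3\varepsilon^2L+1+\log2}{\log B}\le\frac1{16}.$$

**Regret.** For a fresh borderline user, the posterior mean of $V$ is
$$\bar V=ka\sum_{g,b}P(b_g=b\mid\text{data})\,\xi_{g,b}.$$
The signs are independent of the data, so $E\bar V^2\le\Delta^2/16$. Also $EV^2=\Delta^2$ and $EV^4\le3\Delta^4$, so Hölder's inequality gives $E|V|\ge\Delta/\sqrt3$.

Treatments $w\ge3$ are worse than treatment 2 for this user. Every decision therefore loses at least $(E|V|-E|\bar V|)/2\ge\Delta/8$ in expectation. Borderline users have probability $\Delta$, so the regret is at least $\Delta^2/8$. ∎

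Apply Lemma 4 to the first batch with $\nu=1$, and to all users with $\nu=n$. This gives
$$R\gtrsim N,\qquad R\gtrsim\min\{n,\ n^{3/5}L^{2/5},\ n^{1/5}(sL)^{4/5},\ s^2L\}.\tag{14}$$

### C.3 The term $s\log T$

In the template take $\mu=1/2$. For borderline users, let $z$ consist of independent fair signs, and let $x_1/2$ be independent and uniform on $[-1/4,1/4]$. Then (12) holds.

Give the first $s$ coordinates of $\theta$ independent priors with density $4s\cos^2(2\pi st)$ on $|t|\le1/(4s)$, and set the rest to zero. Each prior has Fisher information $16\pi^2s^2$.

Fix the data, the agent's randomness and the vector $z$ of a new borderline user. Let $\hat y+1/4$ be the Lebesgue measure of the set of values of $x_1/2$ that receive treatment 1. The optimal threshold is $y=\langle\theta,z\rangle$. A set of measure at least $|\hat y-y|$ on one side of $y$ is misallocated. The density of $x_1/2$ is 2, so the conditional regret is at least $(\hat y-y)^2$.

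After $i$ observations, the Fisher information matrix for the $s$ unknown coordinates is $iI_s$. The van Trees inequality in direction $z$ (Gill and Levit, 1995) gives $E(\hat y-y)^2\ge s/(i+16\pi^2s^2)$. Summing over users,
$$R\ge\frac s2\log\Big(1+\frac n{16\pi^2s^2}\Big).$$
Hence $s\log T\le2R+CsL$. If the minimum in (14) is $s^2L$, it follows that $R\gtrsim s^2L+s\log T$. In all cases,
$$R\gtrsim\min\{n,\Psi(L)\}.\tag{15}$$

### C.4 The term $K\log(dT)$

Let $x_2$ be uniform on $\{1/2,1\}$, and let all other coordinates be independent fair signs. In the *base instance*, $\beta_1=e_2/2$ and all other parameters vanish. We compare it with alternatives in which one treatment $w\ge2$ has $\beta_w=e_j$. The calculations of C.1 show that all these instances belong to the tie-free class.

Let $n_w$ count the allocations of $w$. In the base instance, each allocation of a treatment other than 1 costs at least $1/4$. Whatever its noise laws, some $w\ge2$ therefore satisfies
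$$E_0n_w\le\frac{4R}{K-1}\le\frac{8R}K.\tag{16}$$

**Case $n\ge d^2$.** Use standard Gaussian noise and the alternative $\beta_w=e_2$. The Kullback–Leibler divergence from the base trajectory law to the alternative is at most $E_0n_w/2\le4R/K$.

The Bretagnolle–Huber inequality states that $P(\mathcal A)+P'(\mathcal A^c)\ge\frac12e^{-\mathrm{KL}(P\|P')}$. With $\mathcal A=\{n_1\le n/2\}$, it gives $2R\ge(n/16)e^{-4R/K}$. Since $K\le d\le\sqrt n$ and $d\ge d_0$,
$$R\ge\frac K5\log\frac n{32K}\gtrsim K\log(dT).$$

**Case $n<d^2$.** By (14) we may assume $n\ge80$. In the base instance, let treatment 1 be noiseless and let every other treatment return an independent fair sign. Choose $w$ by (16). In alternative $j\ne2$, let $\beta_w=e_j$ with no noise, and leave the other treatments unchanged.

Put $m=\lfloor\frac12\log_2d\rfloor$, and suppose that $R\le\min\{n,Km\}/160$. By (16) and Markov's inequality, the event $\mathcal A=\{n_w\le\min(m,n/8)\}$ has base probability at least $3/4$.

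Let $\mathcal B$ be the following event on the covariates. For every set of $i\le m$ users and every sign pattern on them, at least a fraction $2^{-i-1}$ of the coordinates $j\ne2$ show that pattern. The Chernoff bound gives
$$P(\mathcal B^c)\le(2n+1)^m\exp\{-(d-1)2^{-m}/8\}\le\tfrac14\qquad(d\ge d_0).$$

Consider the uniform mixture of the alternatives. Its likelihood ratio against the base instance is $2^{n_w}$ times the fraction of coordinates that agree with all observed outcomes of $w$. On $\mathcal A\cap\mathcal B$ this ratio is at least $1/2$. So $\mathcal A$ has mixture probability at least $1/4$.

Under alternative $j$, Chebyshev's inequality shows that at least $n/4$ users have $x_j=1$, except with probability $4/n\le1/20$. Each such user who does not receive $w$ costs at least $1/2$. With mixture probability at least $1/5$, the loss is therefore at least $n/16$. This gives $R\ge n/80$, a contradiction.

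Since $\log(dT)\le3L$ in this case, both cases yield
$$R\gtrsim\min\{n,K\log(dT)\}.$$
Together with (14) and (15), this proves Theorem 4. ∎
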